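# Discretely observed diffusions and unbounded inefficiency of empirical estimators

Claude

*Autonomous unpublished manuscript*

A stationary expectation is to be estimated from observations, at spacing $\Delta$, of a scalar diffusion with unknown drift and unknown diffusion coefficient. In the model of all reversible Markov chains the empirical estimator is efficient. We show that in the diffusion model its asymptotic variance can exceed the information bound by an arbitrarily large factor, and we find the order of the largest factor. We consider smooth diffusions with a spectral gap whose drift, after transformation to unit diffusion coefficient, is Lipschitz. If this drift has derivative at most $\kappa\ge0$, the factor is at most $1+(1+2\kappa\Delta)^{1/2}$. Explicit double-well diffusions attain the order $(\kappa\Delta)^{1/2}$. For large $\kappa\Delta$, their information bound can be made arbitrarily close to the variance obtained by observing the whole path.

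*Keywords:* double-well potential; information bound; low-frequency data; regular estimator; reversible Markov chain

## 1. Introduction

Suppose that $X_0,X_\Delta,\dots,X_{n\Delta}$ are sampled, with $\Delta$ fixed, from a stationary solution of
$$dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
where both $a$ and $\sigma$ are unknown. Write $\pi$ for the invariant distribution. The natural estimator of $\pi f$ is the *empirical estimator* $n^{-1}\sum_{i=1}^nf(X_{i\Delta})$.

The observations form a reversible Markov chain. Greenwood and Wefelmeyer (1999) prove that symmetrized empirical estimators are efficient in the model of all reversible chains. In particular, reversibility does not help in estimating $\pi f$. Their motivating application is the nonparametric diffusion above. Diffusions form a smaller model, however, so their theorem leaves open how much is lost by using reversibility alone.

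Let $V(f)$ be the asymptotic variance of the empirical estimator, and $V_*(f)$ the information bound in the diffusion model. We call $V(f)/V_*(f)$ the *gain*. We assume smooth coefficients, a spectral gap, and a Lipschitz *standardized drift* $b$, which is the drift after transformation to $\sigma=1$. For $\kappa\ge0$ we prove that
$$c\{1+(\kappa\Delta)^{1/2}\}\le\sup\frac{V(f)}{V_*(f)}\le1+(1+2\kappa\Delta)^{1/2}.\tag{1.1}$$
Here $c>0$ is universal, and the supremum extends over all such diffusions with $b'\le\kappa$ and all nonconstant $f\in L_2(\pi)$. Thus the gain is at most 2 if $b$ is nonincreasing, but it is unbounded over the model. Large gains occur already for $f=1_{(-\infty,0]}$.

We also obtain an exact value. For eigenfunctions of the generator with a given eigenvalue $-\lambda$, where $\lambda\Delta\ge1$, the supremum of the gain over the whole model is $(\lambda\Delta/2)\coth(\lambda\Delta/2)$. This is the gain from replacing the empirical estimator by the time average over the continuous path.

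The examples have a shallow well at the top of a long, steep slope. On the slope the motion is almost deterministic. A position on the slope therefore tells us when the process left the well or, by reversibility, when it will enter it. Two successive observations can then reveal the length of a visit that took place entirely between them. The difficulty is that the speed on the slope is unknown.

The results are local, in the sense of the convolution theorem. At each given diffusion the gain is achieved by an estimator that is regular throughout the model. We do not construct one estimator that is efficient at all diffusions. The shallow well in our examples has very small probability.

Improvements of empirical estimators are known under parametric restrictions. See Kessler, Schick and Wefelmeyer (2001) and Penev *et al.* (2004) for parametric invariant laws, and Chen, Wu and Yi (2009) for parametric copulas. For continuous observation the time average is efficient (Kutoyants and Yoshida 2007). For fixed $\Delta$, Hansen and Scheinkman (1995) derive moment conditions from the generator, and Gobet, Hoffmann and Reiß (2004) obtain minimax rates for the coefficients. Wang (2019) proves local asymptotic normality for reflected diffusions with known $\sigma$, and leaves open the study of the information operator, on which variance bounds depend. We know of no earlier determination of the size of the gain in a nonparametric diffusion model. Our arguments avoid inverting the information operator.

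Section 2 describes the model and its local parameters. The upper bound in (1.1) is Theorem 1 in Section 3. The examples are given in Section 4, Theorem 2. The lemmas are proved in Section 5.

## 2. Diffusion model and local parameters

The model consists of the stationary diffusions on $\mathbf R$ with smooth $a$ and $\sigma>0$ that satisfy the following two assumptions.

**Assumption 1.** *The function $\Psi(x)=\int_0^xdz/\sigma(z)$ maps $\mathbf R$ onto itself, and the drift $b=(a/\sigma-\sigma'/2)\circ\Psi^{-1}$ of $\Psi(X)$ has a bounded derivative.*

**Assumption 2.** *The generator $L$ has a spectral gap in $L_2(\pi)$.*

Fix a diffusion in the model and a number $\kappa\ge0$ with $b'\le\kappa$. Increasing diffeomorphisms of the state space preserve the model. We may therefore take $\sigma=1$ and $a=b$ at the fixed diffusion, while $\sigma$ remains unknown to the statistician. With $\mu$ the density of $\pi$,
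$$Lu=\tfrac12u''+bu'=(\mu u')'/(2\mu).$$
We use the standard facts that $L$ is essentially self-adjoint on $C_c^\infty$, and that $Q_t=e^{tL}$ has a smooth, positive, symmetric density $p_t(x,y)$ with respect to $\pi$. Put $Q=Q_\Delta$ and $P=\pi\otimes Q$. The inner product and norm of $L_2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

The first lemma is a form of the reverse Poincaré inequality; see Bakry, Gentil and Ledoux (2014, Section 4.7).

**Lemma 1.** *For all $x$ and all $t>0$,*
$$\int\frac{\{\partial_xp_t(x,y)\}^2}{p_t(x,y)}\,\pi(dy)\le2\kappa+\frac1t .$$

A *path* is a family of coefficients $(a^\tau,\sigma^\tau)$, smooth in $(\tau,x)$, which equals $(b,1)$ for $\tau=0$ and for $x$ outside a compact set. For small $\tau$ it stays in the model. Indeed, near $\pm\infty$ the standardized drift is a translate of $b$, and the invariant density and the Dirichlet form change by bounded factors. A dot denotes differentiation at $\tau=0$. The *marginal score* $m=\dot\mu/\mu$ belongs to
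$$\mathcal M=\{m:\ m'\in C_c^\infty,\ \pi m=0\},$$
and $\pi^\tau f$ has derivative $\langle f,m\rangle$.

**Lemma 2.** *Along each path, $P^\tau$ is Hellinger differentiable at $\tau=0$. Its score $\ell(x,y)$ is symmetric and depends linearly on $(\dot a,\dot\sigma)$. The transition distributions are Hellinger differentiable in $\pi$-mean, with score $h(x,y)=\ell(x,y)-m(x)$, and $Qh=0$. In particular:*

*(a) For $m\in\mathcal M$, the path $(b+\tau m'/2,1)$ has marginal score $m$, and*
$$h(X_0,X_\Delta)=E\Big(\frac12\int_0^\Delta m'(X_t)\,dW_t\Bigm|X_0,X_\Delta\Big).$$

*(b) For $v\in C_c^\infty$, the path given by the processes $X-\tau v(X)$ has $m=(\mu v)'/\mu$, and*
$$h(x,y)=m(y)+v(x)\partial_x\log p_\Delta(x,y)+v(y)\partial_y\log p_\Delta(x,y).$$

*(c) For $s\in C_c^\infty$, the path with generators $u\mapsto\{(1+\tau s)\mu u'\}'/(2\mu)$ has $m=0$. Its score $\ell_s$ satisfies, for bounded $u$ and $w$,*
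$$P\{(u\otimes w)\ell_s\}=-\frac12\int_0^\Delta\pi\{s\,(Q_tu)'(Q_{\Delta-t}w)'\}\,dt .$$
*Every path with $m=0$ has a score of the form $\ell_s$.*

For the paths in (b), put $\alpha_t=v(X_0)\partial_x\log p_t(X_0,X_t)$. Integration by parts and Lemma 1 give
$$E(\alpha_t\mid X_0)=0,\qquad E(\alpha_t\mid X_t)=-Q_tm(X_t),\qquad E\alpha_t^2\le(2\kappa+1/t)\|v\|^2.\tag{2.1}$$
If $u'=2v$, then $m=Lu$. Hence
$$\|v\|^2=\tfrac12\langle m,(-L)^{-1}m\rangle.\tag{2.2}$$

The functions $h$ form a linear space, the *local parameter space*. Although we use compactly supported perturbations, its closure contains the directions of all drift changes in $L_2(\pi)$, and of all transformations with $v$ and $m$ in $L_2(\pi)$.

For stationary ergodic chains, the differentiability in Lemma 2 implies local asymptotic normality with information $Ph^2$ (Roussas 1972). By the convolution theorem, the variance bound for regular estimators of $\pi f$ is
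$$V_*(f)=\sup\frac{\langle f,m\rangle^2}{Ph^2},\tag{2.3}$$
where the supremum is over paths and $0/0=0$.

For a square-integrable functional $R$ of $(X_t)_{0\le t\le\Delta}$, let $\operatorname{sd}(R)^2$ be the asymptotic variance of the average of its shifts by multiples of $\Delta$. Then $\operatorname{sd}$ is a seminorm. Say that $g\in L_2(P)$ *represents* $f$ if $Pg\ell=\langle f,m\rangle$ for all paths. In that case
$$V_*(f)\le\operatorname{sd}(g)^2.\tag{2.4}$$
To see this, use the martingale approximation
$$Ag=g-Pg+w(y)-w(x),\qquad w=\sum_{j\ge0}Q^j(Qg-Pg),$$
as in Greenwood and Wefelmeyer (1999). It satisfies $QAg=0$ and $P(Ag)^2=\operatorname{sd}(g)^2$. Since $\ell$ is symmetric, $P(hAg)=P(\ell Ag)=Pg\ell$. Thus $Ag$ is a gradient of $\pi f$, and (2.4) follows from the Cauchy–Schwarz inequality. The function $f(x)$ represents $f$, so $V_*\le V$.

**Remark.** The bound $V_*(f)$ is attainable at the fixed diffusion without harm elsewhere. Let $g$ be the canonical gradient there. Let $F$ be the distribution function of $P$, and $F_n$ its empirical version. If $P(F_n-F)^2\le n^{-1/2}$, use $\pi f+n^{-1}\sum_i g(X_{(i-1)\Delta},X_{i\Delta})$, where $\pi$ and $P$ refer to the fixed diffusion. Otherwise use the empirical estimator.

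The test statistic has expectation $O(1/n)$ at the fixed diffusion. At any other it has a positive limit, because $P$ determines $L$. By contiguity, the estimator is regular at every diffusion in the model for which $f$ is square-integrable. Its asymptotic variance is $V_*(f)$ at the fixed diffusion and that of the empirical estimator at all others.

## 3. Bounding the gain

Let $\nu$ be the spectral measure of $-L$ for the function $f-\pi f$. The empirical estimator and the time average $(n\Delta)^{-1}\int_0^{n\Delta}f(X_t)\,dt$ have asymptotic variances
$$V(f)=\int\coth\Big(\frac{\lambda\Delta}2\Big)\nu(d\lambda),\qquad V_c(f)=\int\frac2{\lambda\Delta}\,\nu(d\lambda).$$
Changes of the drift limit the gain for small $\lambda$. Transformations of the state space limit it for large $\lambda$. The latter are also the perturbations of the marginal law in copula models such as those of Chen, Wu and Yi (2009).

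**Theorem 1.** *Let Assumptions 1 and 2 hold, with $b'\le\kappa$ and $\kappa\ge0$. Put $J=2\kappa+1/\Delta$. For $f\in L_2(\pi)$,*
$$V_*(f)\ge\max\Big\{V_c(f),\ \int\frac{\lambda}{\lambda+2J}\,\nu(d\lambda)\Big\},\tag{3.1}$$
*and consequently*
$$V(f)\le\{1+(1+2\kappa\Delta)^{1/2}\}V_*(f).$$

**Proof.** For the paths of Lemma 2(a), we have $Ph^2\le\Delta\|m'\|^2/4=(\Delta/2)\langle m,-Lm\rangle$. Maximizing over $m$ in (2.3) gives $V_*\ge V_c$.

Next apply Lemma 2(b) with $v=u'/2$ and $u\in C_c^\infty$, so that $m=Lu$. Write $h=m(X_\Delta)+\alpha_\Delta+\tilde\alpha_\Delta$, where the tilde denotes time reversal on $[0,\Delta]$. By (2.1) and (2.2),
$$Ph^2=\|m\|^2-2\langle m,Qm\rangle+E(\alpha_\Delta+\tilde\alpha_\Delta)^2\le\|Lu\|^2+2J\langle u,-Lu\rangle .$$
Since $C_c^\infty$ is a core, we may let $u$ tend to $(2J-L)^{-1}(f-\pi f)$ in graph norm. This gives the second bound in (3.1).

Put $x=\lambda\Delta/2$ and $j=(J\Delta)^{1/2}\ge1$. Then
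$$\coth x\le\frac1x+\frac x{1+x}\le\frac{1+j}2\Big(\frac1x+\frac x{x+j^2}\Big).$$
The first inequality follows from $e^{2x}-1\ge2x+2x^2$. The second is an equality for $j=1$. For $j>1$ it rearranges to $2jx^2\le x^3+j^2x+x+j^2$, which holds because $x(x-j)^2\ge0$. Now integrate with respect to $\nu$ and use (3.1). $\square$

## 4. Double-well diffusions

In this section we show that the order in Theorem 1 cannot be improved, and that the bound $V_c$ can be approached.

**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that*
$$1\le\lambda\Delta\le c_0(\kappa\Delta)^{1/2},$$
*and put $\eta=\lambda(\Delta/\kappa)^{1/2}$. Then the model contains a diffusion with $\sigma=1$, $a'\le\kappa$ and spectral gap $\lambda$ for which*
$$V_c(f)\le V_*(f)\le(1+C_0\eta)V_c(f),\qquad\frac{V(f)}{V_*(f)}\ge(1-C_0\eta)\frac{\lambda\Delta}2\coth\frac{\lambda\Delta}2 .$$
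*These inequalities hold both for $f=1_{(-\infty,0]}$ and for an eigenfunction $f$ of $L$ with eigenvalue $-\lambda$.*

Taking $\eta$ to be a small constant gives the lower bound in (1.1) for large $\kappa\Delta$. For bounded $\kappa\Delta$ that bound follows from $V_*\le V$. Letting $\kappa\to\infty$ with $\lambda$ fixed, and using (3.1), gives the exact supremum for eigenfunctions stated in Section 1.

By rescaling time and space we may take $\kappa=1$. The spacing and the gap then become $T=\kappa\Delta$ and $q=\lambda/\kappa$. The assumption reads
$$qT\ge1,\qquad\eta=qT^{1/2}\le c_0 .$$
It implies $T\ge c_0^{-2}$ and $q\le c_0^2$. From now on, $C$ and the constants in $O(\cdot)$ are universal.

We use exactly solvable bistable potentials of the type introduced by Hongler and Zheng (1983). For $0<q\le1$ and $0<\varepsilon\le1$, let
$$\psi_0(x)=q\int_0^\infty r^{q-1}e^{-2rx-r^2}\,dr,\qquad\psi(x)=\psi_0(x)+\varepsilon\psi_0(-x),\qquad b(x)=x-\frac{\psi'(x)}{\psi(x)}.$$
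The invariant density is $\mu=\omega/Z$, where $\omega(x)=e^{x^2}/\psi(x)^2$ and $Z=\int\omega$. For small $q$ and $\varepsilon$ there is a shallow well to the left of the origin. To the right lies a slope with $b(x)\approx x$. It ends in a deep well, which recedes to infinity as $\varepsilon\to0$.

Write $\gamma=\int e^{-x^2}dx$. The Ornstein–Uhlenbeck process with generator $L_0u=\frac12u''-xu'$ has invariant law $e^{-x^2}dx/\gamma$. Its transition density with respect to that law is Mehler's kernel
$$M_t(x,y)=(1-e^{-2t})^{-1/2}\exp\Big(\frac{2xye^{-t}-(x^2+y^2)e^{-2t}}{1-e^{-2t}}\Big).$$
Define
$$K_t(x,y)=\frac{e^{-qt}M_t(x,y)}{\gamma\,\psi(x)\psi(y)},\qquad\varphi(x)=-\frac{\psi'(x)e^{-x^2}}{2\gamma q}.$$

**Lemma 3.** *The diffusion with coefficients $(b,1)$ belongs to the model, and $b'\le1$. We have $L\varphi=-q\varphi$ and $Z\|\varphi\|^2=1/(2\gamma q)$. On the orthogonal complement of $1$ and $\varphi$ we have $-L\ge1+q$. If $w'\in C_c^\infty$, then*
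$$\omega(x)(Q_tw)'(x)=\int K_t(x,y)w'(y)\,dy.\tag{4.1}$$

A trajectory that leaves the shallow well at time $t$ is at a position of order $e^{T-t}$ at time $T$. Writing $1_x=1_{(-\infty,x]}$, we are led to estimate the fraction of $[0,T]$ spent in the well by
$$g_1=\frac1T\int_0^T1_{e^t}\otimes1_{e^{T-t}}\,dt,\qquad\text{that is,}\qquad g_1(x,y)=\Big(1-\frac{\log(x\vee1)+\log(y\vee1)}T\Big)_+ .$$
Put $\bar\varphi=T^{-1}\int_0^T\varphi(X_t)\,dt$. In the next two lemmas, $T\ge2$ and $1/T\le q\le q_0$ for a small universal $q_0$, and $\varepsilon$ is sufficiently small depending on $q$ and $T$.

**Lemma 4.** *We have $Z\|1_0-\varphi\|^2\le C$ and $ZE\{g_1(X_0,X_T)-\bar\varphi\}^2\le C$.*

The function $g_1$ relies on knowing the speed on the slope. The next lemma removes this dependence exactly to first order, at a cost no larger in order than the error in Lemma 4.

**Lemma 5.** *There is $g\in L_2(P)$ with $ZP(g-g_1)^2\le C$ and $Pg\ell_s=0$ for all $s\in C_c^\infty$.*

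**Proof of Theorem 2.** Choose $c_0$ and then $\varepsilon$ so small that Lemmas 4 and 5 apply. Multiply $\varphi$ and $g$ by the same constant so that $\|\varphi\|=1$. By Lemmas 3–5,
$$g(X_0,X_T)=\bar\varphi+R,\qquad ER^2\le Cq.\tag{4.2}$$
By Lemmas 2 and 5, $Pg\ell$ depends on the path only through its marginal score. It therefore defines a linear functional $\Lambda(m)$ on $\mathcal M$. We evaluate $\Lambda$ along two kinds of path.

First use Lemma 2(a). We have
$$\varphi(X_t)=e^{-qt}\varphi(X_0)+\int_0^te^{-q(t-r)}\varphi'(X_r)\,dW_r$$
and $\langle\varphi',m'\rangle=2q\langle\varphi,m\rangle$. Hence
$$E\Big[\bar\varphi\Big\{m(X_0)+\frac12\int_0^Tm'(X_t)\,dW_t\Big\}\Big]=\langle\varphi,m\rangle .$$
With (4.2) this gives
$$|\Lambda(m)-\langle\varphi,m\rangle|\le Cq^{1/2}(\|m\|^2+T\|m'\|^2)^{1/2}.\tag{4.3}$$

Next let $m\in\mathcal M$ have compact support, and use Lemma 2(b) with $v(x)=\mu(x)^{-1}\int_{-\infty}^xm\,d\pi$. Put $S=m(X_0)+\alpha_1$, and let $\tilde S$ be its time reversal on $[0,T]$. The Chapman–Kolmogorov equation gives $E(\alpha_1\mid X_0,X_T)=\alpha_T$, so
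$$\Lambda(m)=E\{(\bar\varphi+R)(S+\tilde S)\}.$$
By (2.1), $E(S\mid X_1)=0$. Thus $S$ is uncorrelated with $\varphi(X_t)$ for $t\ge1$, and $|E\bar\varphi S|\le T^{-1}(ES^2)^{1/2}$. The same bound holds for $\tilde S$. Since $1/T\le q^{1/2}$, relations (2.1), (2.2) and (4.2) yield
$$|\Lambda(m)|\le Cq^{1/2}\{\|m\|+\langle m,(-L)^{-1}m\rangle^{1/2}\}.\tag{4.4}$$

By (4.4) and the spectral gap, there is a centred $f_0\in L_2(\pi)$ with $\Lambda(m)=\langle f_0,m\rangle$ for compactly supported $m\in\mathcal M$. These $m$ are dense, for the norm $\|m\|+\|m'\|$, among the centred functions for which this norm is finite. By (4.3), $\Lambda$ is continuous in this norm. Hence $\Lambda=\langle f_0,\cdot\rangle$ on all of $\mathcal M$, which means that $g$ represents $f_0$. By continuity, (4.3) extends to $m=\varphi$, and (4.4) extends to all centred $m\in L_2(\pi)$.

Write $f_0=\beta\varphi+f_1$ with $f_1$ orthogonal to $\varphi$. Apply (4.3) to $\varphi$, and apply (4.4) and Lemma 3 to $f_1$. We obtain
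$$|\beta-1|\le Cq^{1/2}(1+2qT)^{1/2}\le C\eta,\qquad\|f_1\|\le Cq^{1/2}.$$
For small $c_0$ we have $\beta\ge1/2$, and $\{g(x,y)-f_1(x)\}/\beta$ represents $\varphi$.

Functionals of two blocks of length $T$ at lag $k\ge1$ have correlation at most $e^{-qT(k-1)}$ in absolute value. Since $qT\ge1$, it follows that $\operatorname{sd}(Y)^2\le5EY^2$ for every functional $Y$ of one block. Also $\operatorname{sd}(\bar\varphi)^2=V_c(\varphi)=2/(qT)$, and $q^{1/2}\le\eta V_c(\varphi)^{1/2}$. By (2.4) and (4.2),
$$V_*(\varphi)^{1/2}\le\beta^{-1}\{V_c(\varphi)^{1/2}+Cq^{1/2}\}\le(1+C\eta)V_c(\varphi)^{1/2}.$$
Together with $V(\varphi)=\coth(qT/2)$ and Theorem 1, this proves the assertions for $\varphi$.

Finally, $V_c^{1/2}\le V_*^{1/2}\le V^{1/2}\le5^{1/2}\|\cdot\|$, and all of these are seminorms. By Lemma 4, a multiple of $1_0$ lies within $Cq^{1/2}\le C\eta V_c(\varphi)^{1/2}$ of $\varphi$. Replacing $\varphi$ by this multiple changes each of the three variances by a factor $1+O(\eta)$. $\square$

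## 5. Proofs of the lemmas

**Proof of Lemma 1.** Differentiating the solution with respect to its starting point gives, for smooth $w$ with bounded derivative,
$$(Q_tw)'(x)=E_x\Big\{w'(X_t)\exp\int_0^tb'(X_r)\,dr\Big\}.\tag{5.1}$$
Hence $|(Q_tw)'|\le e^{\kappa t}Q_t|w'|$. For $w\in C_c^\infty$, Itô's formula and Jensen's inequality give
$$Q_tw^2\ge\int_0^tQ_r\{(Q_{t-r}w)'\}^2\,dr\ge\{(Q_tw)'\}^2\int_0^te^{-2\kappa r}\,dr\ge\frac{\{(Q_tw)'\}^2}{2\kappa+1/t}.$$
Insert $(Q_tw)'(x)=\int\partial_xp_t(x,y)w(y)\,\pi(dy)$ and maximize over $w$. $\square$

**Proof of Lemma 2.** Let $\Psi^\tau$ and $b^\tau$ be as in Assumption 1. The function $\Psi^\tau(x)-x$ is constant near each of $\pm\infty$. Since $b$ is Lipschitz, $(b^\tau-b)/\tau$ is uniformly bounded. It converges pointwise to a function $\dot b$ that is linear in $(\dot a,\dot\sigma)$.

On $L_2(\mathbf R^k)$, for $k=1,2$, consider the unitary operators
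$$(U^\tau r)(x_1,\dots,x_k)=r(\Psi^\tau x_1,\dots,\Psi^\tau x_k)\prod_i(\Psi^\tau)'(x_i)^{1/2}.$$
They and their inverses are strongly continuous in $\tau$. Applied to a function in the Sobolev space $H^1(\mathbf R^k)$, they are differentiable in $L_2$ at $\tau=0$. Integration by parts with a cut-off, using $\mu'=2b\mu$, shows that $\pi b^2<\infty$. Thus $\mu^{1/2}\in H^1(\mathbf R)$. By Lemma 1, the root of the Lebesgue density of $P$ lies in $H^1(\mathbf R^2)$.

The invariant density of $Y^\tau=\Psi^\tau(X^\tau)$ has root $(U^\tau)^{-1}(\mu^\tau)^{1/2}$, which is therefore differentiable in $L_2$. By Girsanov's theorem, the law of $(Y^\tau_t)_{t\le\Delta}$ is Hellinger differentiable. Its score is the score of $Y_0^\tau$ plus $\int_0^\Delta\dot b(X_t)\,dW_t$. Hellinger differentiability passes to the law of a statistic, with the score replaced by its conditional expectation (Le Cam and Yang 1988). Hence the root $r^\tau$ of the density of $(Y_0^\tau,Y_\Delta^\tau)$ is differentiable. So is $U^\tau r^\tau$, the root of the density of $P^\tau$.

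This construction shows that $\ell$ is linear in $(\dot a,\dot\sigma)$. It is symmetric because each $P^\tau$ is. Since $\mu^\tau/\mu=1+\tau m+O(\tau^2)$ uniformly, dividing by the marginal density gives the assertions on $h$.

Part (a) is the case where $\Psi^\tau$ is the identity. In (b), the density $\bar p$ of $P$ is transformed by a change of variables and has derivative $\partial_x\{v(x)\bar p\}+\partial_y\{v(y)\bar p\}$.

In (c), the invariant law is fixed and all the Dirichlet forms have the same domain. For $u,w\in L_2(\pi)$, differentiating $\langle Q^\tau_tu,Q_{\Delta-t}w\rangle$ in $t$ gives
$$\langle Q^\tau_\Delta u-Q_\Delta u,w\rangle=-\frac\tau2\int_0^\Delta\pi\{s\,(Q_t^\tau u)'(Q_{\Delta-t}w)'\}\,dt .$$
By the spectral theorem, $\|(Q_t^\tau u)'\|\le Ct^{-1/2}\|u\|$ for small $\tau$. The identity, applied with any $t$ in place of $\Delta$, shows that $Q_t^\tau u\to Q_tu$ in $L_2(\pi)$. The derivatives then converge weakly, and dominated convergence gives the formula in (c).

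Finally, $m=0$ implies $\dot a=\dot\sigma'+2b\dot\sigma$. This is the direction of the path in (c) with $s=2\dot\sigma$. $\square$

**Proof of Lemma 3.** We have $L_0e^{-2rx-r^2}=-r\partial_re^{-2rx-r^2}$. Integration by parts gives $L_0\psi=q\psi$.

The function $(\log\psi)''(x)$ is four times the variance of the law with density proportional to
$$|r|^{q-1}e^{-(r+x)^2}(1_{\{r>0\}}+\varepsilon1_{\{r<0\}}).$$
It is nonnegative and tends to 2 as $|x|\to\infty$. Hence $b'\le1$ and $b'$ is bounded. As $x\to-\infty$ we have $\psi_0(x)\sim q\gamma|x|^{q-1}e^{x^2}$, so $Z<\infty$. With $u=\psi'/\psi$ we have $0\le u'=2q+2xu-u^2$. Since $\psi_0(0)=\Gamma(1+q/2)\le1$, it follows, also for $\varepsilon=0$, that
$$|\psi'(x)/\psi(x)|\le2+2|x|,\qquad\psi(x)\le2e^{x^2+2|x|}.\tag{5.2}$$

Differentiation gives $\omega\varphi'=-1/(\gamma\psi)$ and $L\varphi=-q\varphi$. By (5.2), $\varphi\in L_2(\pi)$. Thus $\varphi$ is an eigenfunction, and
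$$Z\|\varphi\|^2=\frac1{2q}\int\varphi'^2\omega=\frac1{2\gamma q}.$$

By (5.1), $(Q_tw)'=e^{t(L+b')}w'$. This extends by closure to the domain of the Dirichlet form. Multiplication by $\psi\omega$ is a unitary map from $L_2(\omega\,dx)$ to $L_2(e^{-x^2}dx)$. From $L_0\psi=q\psi$ we obtain
$$\psi\omega\,(L+b')u=(L_0-q)(\psi\omega u),\qquad u\in C_c^\infty.$$
Both operators are essentially self-adjoint on $C_c^\infty$. Therefore
$$\psi\omega\,(Q_tw)'=e^{-qt}e^{tL_0}(\psi\omega w'),$$
which is (4.1). It follows that $\|(Q_tw)'\|\le e^{-qt}\|w'\|$, so the spectral gap is $q$. If $w$ is orthogonal to $\varphi$, then $\psi\omega w'$ is orthogonal to the constants, and the rate improves to $1+q$. $\square$

**Proof of Lemma 4.** Put $F_t(x,y)=Z\Pr(X_0\le x,X_t\le y)$. Approximating $1_y$ in (4.1) gives
$$\omega(x)(Q_t1_y)'(x)=-K_t(x,y).\tag{5.3}$$
Hence $\partial_tF_t(x,y)=\int_{-\infty}^x\omega\,LQ_t1_y=-\frac12K_t(x,y)$, and
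$$F_t(x,y)=\frac1Z\int_{-\infty}^x\omega\int_{-\infty}^y\omega+\frac12\int_t^\infty K_r(x,y)\,dr,\qquad t\ge0.\tag{5.4}$$
As $\varepsilon\to0$, we have $Z\to\infty$, while $\int_{-\infty}^x\omega$ stays bounded and $\psi\to\psi_0$, locally uniformly in $x$. On bounded sets it therefore suffices to evaluate the second term of (5.4) at $\varepsilon=0$.

We have $\psi_0(0)=1+O(q)$ and, uniformly in $x\ge1$,
$$\psi_0(x)=x^{-q}\,q\int_0^\infty r^{q-1}e^{-2r-r^2/x^2}\,dr=x^{-q}\{1+O(q)\}.\tag{5.5}$$
Suppose that $x,y\ge0$ and $\max(x,y,xy)\le e^t$. Then
$$M_r(x,y)\le e^2(1-e^{-2r})^{-1/2}\quad(r\ge t),\qquad|M_r(x,y)-1|\le Ce^{t-r}\quad(r\ge t+1).\tag{5.6}$$
Thus $\int_t^\infty e^{-qr}M_r(x,y)\,dr=e^{-qt}\{1/q+O(1)\}$. It follows that, for small $\varepsilon$ and all $t\in[0,T]$, each of
$$F_0(0,0),\qquad F_t(e^t,0),\qquad F_{T-t}(0,e^{T-t}),\qquad F_T(e^t,e^{T-t})$$
equals $1/(2\gamma q)+O(1)$.

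For $\varepsilon\le q$, the same is true of $\int_{-\infty}^0\varphi\omega=1/\{2\gamma q\psi(0)\}$. Expanding the square now gives $Z\|1_0-\varphi\|^2\le C$.

Let $E_1=\{X_t\le0\}$ and $E_2=\{X_0\le e^t,X_T\le e^{T-t}\}$. Then
$$Z\Pr(E_1\setminus E_2)\le2F_0(0,0)-F_t(e^t,0)-F_{T-t}(0,e^{T-t})\le C,$$
and $Z|\Pr(E_2)-\Pr(E_1)|\le C$. Hence $ZE\{1_{E_2}-\varphi(X_t)\}^2\le C$. Average over $t$ and apply Jensen's inequality. $\square$

**Proof of Lemma 5.** Write $\rho=e^{-T}$ and $K=K_T$. Constants $C_T$ may depend on $q$ and $T$, but not on $\varepsilon$.

*Step 1. Construction.* The Ornstein–Uhlenbeck bridge from $x$ to $y$ over $[0,T]$ has, at time $t$, the density
$$\frac{M_t(x,z)M_{T-t}(z,y)e^{-z^2}}{\gamma M_T(x,y)}.$$
This is a normal density with mean and variance
$$\xi_t=\frac{x\sinh(T-t)+y\sinh t}{\sinh T},\qquad\zeta_t=\frac{\sinh t\,\sinh(T-t)}{\sinh T}\le\frac1{2+4\rho}.$$
Let $B(x,y;z)$ be its integral over $t\in[0,T]$. Then $\int B(x,y;z)\,dz=T$. By Lemma 2(c) and (5.3),
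$$ZP\{(1_x\otimes1_y)\ell_s\}=-\frac12K(x,y)\int s(z)B(x,y;z)\,dz.$$

Put $c_t=K(e^t,e^{T-t})$ and $\bar c=T^{-1}\int_0^Tc_t\,dt$. By (5.5) and (5.6), $c_t\le C$. Define
$$g_2=\frac{\bar c}{K(e^T,e^T)}\,1_{e^T}\otimes1_{e^T},\qquad d(z)=\frac1T\int_0^Tc_tB(e^t,e^{T-t};z)\,dt-\bar c\,B(e^T,e^T;z).$$
Then
$$ZP\{(g_1-g_2)\ell_s\}=-\frac12\int s(z)d(z)\,dz,\qquad\int d(z)\,dz=0.\tag{5.7}$$

We cancel this term using the moment conditions $P(L_x-L_y)G=0$ of Hansen and Scheinkman (1995). For $k\in C_c^\infty(\mathbf R^2)$ and $G(x,y)=\int_x^\infty\int_y^\infty k$, the function $(L_x-L_y)G$ equals
$$(\mathcal Hk)(x,y)=\int_x^\infty\{\tfrac12\partial_y+b(y)\}k(x',y)\,dx'-\int_y^\infty\{\tfrac12\partial_x+b(x)\}k(x,y')\,dy'.$$
We claim that
$$ZP\{(\mathcal Hk)\ell_s\}=\frac12\iint\{s(x)-s(y)\}K(x,y)k(x,y)\,dx\,dy.\tag{5.8}$$
For $G=u\otimes w$, the integrand in Lemma 2(c) is the $t$-derivative of $\pi\{s(Q_tu)'(Q_{T-t}w)'\}$. The left side of (5.8) is then $\frac12\int s\{u'(Qw)'-(Qu)'w'\}\omega$, and (4.1) gives the claim. A general $k$ is a limit in $C^1$ of sums of products supported in a fixed square.

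Fix a smooth probability density $\theta_0$ supported in $[1,2]$. Put $\theta(y)=\rho\theta_0(\rho y)$ and $Y=[e^T,2e^T]$. We take
$$k(x,y)=\frac{d(x)\theta(y)}{K(x,y)},\qquad g=g_1-g_2+\mathcal Hk.$$
In Step 3 we check that (5.8) extends to this $k$. Then (5.7) gives $Pg\ell_s=0$.

We first bound $g_2$, using (5.4) in the limit $\varepsilon\to0$. Since $M_r(x,x)$ decreases in $r$, the limit of $F_T(e^T,e^T)$ is at most $K(e^T,e^T)/(2q)$, with $K$ evaluated at $\varepsilon=0$. There we also have $K(e^T,e^T)\ge\gamma^{-1}e^{-T}\exp(e^T)$. For small $\varepsilon$, therefore,
$$ZPg_2^2\le CTe^T\exp(-e^T)\le C.$$
It remains to bound $\mathcal Hk$.

*Step 2. An envelope for $d$.* Let $D$ be defined like $d$, with $B+|\partial_zB|$ in place of $B$, and with both $c_t$ and $-\bar c$ replaced by 1. Then $D$ does not depend on $\varepsilon$, and $|d|+|d'|\le CD$. Put
$$\chi(z)=e^{3z^2/2}\quad(z\le0),\qquad\chi(z)=e^{-z+4\rho^2z^2}\quad(z>0).$$
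We show that
$$\int D^2\chi\le C,\qquad\int D(z)^2e^{(2+3\rho)z^2}\,dz<\infty.\tag{5.9}$$

All the bridges involved have $1\le x,y\le e^T$ and $xy\ge e^T$. Hence $0\le\xi_t\le e^T$. For $\xi$ in this range, and because $T\ge2$,
$$\chi(z)\le C\exp\{-\xi+\tfrac32(z-\xi)^2\}.$$
The normal density $n$ with mean $\xi$ and variance $\zeta\le\frac12$ satisfies
$$n^2+n'^2\le C\zeta^{-2}\exp\{-7(z-\xi)^2/(8\zeta)\}.$$
Thus $\int(n^2+n'^2)\chi\le C\zeta^{-3/2}e^{-\xi}$.

Now $\zeta_t\ge C^{-1}\min(1,t,T-t)$. For $1\le t\le T-1$ we also have
$$\xi_t\ge\tfrac12(xe^{-t}+ye^{t-T})\ge\cosh(t-\log x).$$
Hence $\int_0^T\zeta_t^{-3/4}e^{-\xi_t/2}\,dt\le C$, and Minkowski's inequality gives the first bound in (5.9). The second follows in the same way, since $1/\zeta_t\ge2+4\rho$ implies $\int(n^2+n'^2)e^{(2+3\rho)z^2}dz\le C_T\zeta_t^{-3/2}$.

*Step 3. Reduction to $\varepsilon=0$.* For $y\in Y$, the formula for $M_T$ and (5.2) give
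$$|\partial_x\log K|\le C(1+|x|),\qquad|\partial_y\log K|+|b(y)|\le C(1+|x|)/\rho .$$
Since $\theta+|\theta'|\le C\rho$, it follows that
$$|\{\tfrac12\partial_x+b(x)\}k|\le\frac{C(1+|x|)D(x)\theta(y)}{K(x,y)},\qquad|\{\tfrac12\partial_y+b(y)\}k|\le\frac{C(1+|x|)D(x)1_Y(y)}{K(x,y)}.$$

Put $N(x,y)=\omega(x)Q_T1_y(x)$. As $b$ is Lipschitz, $Q_T1_y(x)\to0$ for $x\to\infty$. By (5.3),
$$N(x,y)=\omega(x)\int_x^\infty\frac{K(z,y)}{\omega(z)}\,dz\le\omega(x).\tag{5.10}$$
Apply Jensen's inequality to the second term of $\mathcal Hk$ and Minkowski's inequality to the first. This gives
$$\{ZP(\mathcal Hk)^2\}^{1/2}\le C(I_1^{1/2}+I_2),$$
where
$$I_1=\iint(1+|x|)^2D(x)^2\theta(y)\frac{N(x,y)}{K(x,y)^2}\,dx\,dy,$$
$$I_2=\int(1+|x|)D(x)\Big(\int_Y\frac{N(y,x)}{K(x,y)^2}\,dy\Big)^{1/2}dx.$$

For $y\in Y$, the formula for $M_T$ shows that
$$\frac1{M_T(x,y)}\le\begin{cases}C\exp(-2x+2\rho^2x^2),&x\ge0,\\ C\exp(5|x|+2\rho^2x^2),&x\le0.\end{cases}\tag{5.11}$$
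With (5.2) and (5.10) we obtain, uniformly in $\varepsilon$,
$$N(x,y)/K^2\le C_Te^{2x^2},\qquad N(y,x)/K^2\le C_Te^{(2+2\rho)x^2}.$$

These crude bounds have two consequences. First, the estimates above remain valid with $|d|+|d'|$ in place of $D$. Hence $d\mapsto\mathcal H(d\theta/K)$ is continuous into $L_2(P)$ for the norm
$$\Big\{\int(d^2+d'^2)e^{(2+3\rho)x^2}dx\Big\}^{1/2}.$$
By (5.9), our $d$ is a limit in this norm of functions in $C_c^\infty$. So (5.8) holds for our $k$.

Second, dominated convergence applies to $I_1$ and $I_2$ as $\varepsilon\to0$. It therefore suffices to bound them at $\varepsilon=0$, with $N$ defined by the integral in (5.10).

*Step 4. Bounds at $\varepsilon=0$.* As a function of $z$, the ratio $K(z,y)/\omega(z)$ is proportional to $\psi_0(z)\exp\{-(z-\rho y)^2/(1-\rho^2)\}$. Since $\psi_0$ decreases, we have for all $x$ and $y$
$$N(x,y)\le K(x,y)\,\Phi(x-\rho y),\qquad\Phi(u)=\int_0^\infty\exp\Big(-\frac{2ur+r^2}{1-\rho^2}\Big)dr.\tag{5.12}$$
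Here $\Phi$ is decreasing, $\Phi(u)\le2e^{2u^2}$ for all $u$, and $\Phi(u)\le1/(2u)$ for $u>0$. For $y\in Y$, (5.5) gives
$$1/K(x,y)\le C\psi_0(x)/M_T(x,y).\tag{5.13}$$

Consider $I_1$. For $x\ge0$ we have $\psi_0(x)\le1$ and $x-\rho y\ge-2$. By (5.11)–(5.13),
$$N(x,y)/K^2\le C\exp(-2x+2\rho^2x^2).$$
For $x\le0$ we use $N\le\omega$ instead, and obtain
$$N(x,y)/K^2\le C\exp\{(1+4\rho^2)x^2+10|x|\}.$$
In both cases $(1+|x|)^2N(x,y)/K^2\le C\chi(x)$. Hence $I_1\le C$ by (5.9).

Consider $I_2$. If $\rho x\le y/2$, then $\Phi(y-\rho x)\le1/y\le\rho$. Otherwise $\rho x\ge1$ and $|y-\rho x|\le\rho x$. In either case,
$$\Phi(y-\rho x)\le2\rho(1+|x|)e^{2\rho^2x^2}.$$
The interval $Y$ has length $1/\rho$. By (5.2) and (5.11)–(5.13),
$$\int_Y\frac{N(y,x)}{K(x,y)^2}\,dy\le\begin{cases}C(1+x)\exp(-2x+4\rho^2x^2),&x\ge0,\\ C(1+|x|)\exp\{(1+4\rho^2)x^2+7|x|\},&x\le0.\end{cases}$$
After multiplication by $(1+|x|)^2/\chi(x)$, the right side has integral at most $C$. The Cauchy–Schwarz inequality and (5.9) give $I_2\le C$.

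Thus $ZP(\mathcal Hk)^2\le C$ for small $\varepsilon$. With the bound on $g_2$, this gives $ZP(g-g_1)^2\le C$. $\square$
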